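\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\bar\beta}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator*{\avg}{avg}

\title{Kernel biclustering detects higher-order moments through covariate selection: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel biclustering was proposed to find groups that differ only in higher-order moments, although radial kernels are known to lose sight of such moments in high dimension. We prove that its criterion does find them. We consider $n$ individuals, $p$ Hilbert-valued covariates, and two clusters of prescribed sizes. Suppose that the blocks share all moments up to order $2r-2$ and differ in the $2r$-th moment of the norm. The minimizer of the criterion then misclassifies a fraction $O(n^{r-1}/p)$ of the individuals. For every $r\ge3$, exact recovery has a sharp threshold at an explicit multiple of $n^{r-1}\log n$ covariates. The constant is the same for the Gaussian kernel, the energy distance and ordinary $k$-means. In this regime there are models in which every clustering rule based on pairwise distances is no better than guessing, even when given the true covariate groups. The information comes from the selection of covariates, although the selected clusters are asymptotically unrelated to the true ones. Alternating minimization cannot use this information, since every partition of the individuals is a fixed point. A different algorithm attains the sharp threshold in polynomial time.
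\end{abstract}

\section{Introduction}

Biclustering looks for groups of individuals together with the covariates on which each group is homogeneous. Most of its recovery theory concerns blocks with different means \cite{flynn,even}. Fraiman and Li \cite{fraiman} proposed a $k$-means criterion in which each group is measured on its own covariates. Matabuena, Vidal, Madrid Padilla and Sejdinovic \cite{akkb} extended it to radial kernels and Hilbert-valued entries, building on kernel $k$-groups \cite{franca}. Their aim was to separate biclusters that agree in mean and variance. They supported this with simulations. Their consistency theorem concerns the value of the risk for fixed $p$, and does not identify the partition that is selected.

There are good reasons to doubt that the aim can be met when $p$ is large. Radial kernel matrices linearize in high dimension \cite{elkaroui}. For fixed $n$, the energy distance and the maximum mean discrepancy (MMD) retain only means and traces of covariances \cite{chakraborty}. Yan and Zhang \cite{yan} showed that the MMD test has trivial power when $2r-2$ moments agree and $n=o(p^{2r-5/2})$. Bubeck and Ganguly \cite{bubeck} showed that, for i.i.d.\ log-concave entries and $p\gg n^3\log^2p$, the inner products between distinct rows forget the law of the entries in total variation. Guarantees for nonparametric kernel clustering assume separation in MMD \cite{vankadara}, which disappears here. The methods known to succeed transform each entry or coordinate before aggregating \cite{xu,sarkar}.

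In this paper we show that the biclustering criterion nevertheless recovers the individuals, and we determine how many covariates it needs. For a given partition of the individuals, the criterion essentially ranks the covariates by a contrast between two sample variances and keeps one tail of the ranking. The mean of that tail depends on higher cumulants through its Edgeworth expansion. Thus fitting the covariate clusters to the noise supplies a nonlinearity that the kernel has lost. More covariates hurt the MMD test, but they help biclustering.

\subsection{Outline of contributions}

\begin{enumerate}
\item We give an error bound for kernel biclustering when the groups differ only at order $2r$, for every $r\ge2$ (Theorem \ref{thm:rate}). Our main result is the sharp threshold for exact recovery when $r\ge3$ (Theorem \ref{thm:sharp}). It does not depend on the kernel, so in this regime the kernel selection problem raised in \cite{akkb} has no first-order effect. We know of no earlier recovery guarantee for this criterion, or for its $k$-means version, with equal means and covariances.
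\item We show that biclustering can recover exactly a partition that distance-based clustering cannot recover even partially (Proposition \ref{prop:blind}).
\item We show that alternating minimization never moves an individual (Theorem \ref{thm:frozen}), and give a polynomial-time procedure that attains the threshold (Theorem \ref{thm:algo}).
\end{enumerate}

\subsection{Notation}

The data are $X_{ij}\in\mathbb H$, $i\le n$, $j\le p$, where $\mathbb H$ is a separable Hilbert space and $n=2N$. A \emph{row partition} $J=(J_1,J_2)$ has $|J_1|=|J_2|=N$. A \emph{covariate partition} $I=(I_1,I_2)$ has $|I_1|=\beta p$ and $|I_2|=\bb p$, where $\beta\in(0,1)$ is fixed by the analyst and $\bb=1-\beta$. We write $\dist(J,J')=|J_1\setminus J_1'|$.

Limits are taken with $n\to\infty$, $p/n\to\infty$ and $p\le n^A$ for an arbitrary fixed $A$. \emph{With high probability} means with probability tending to one. The positive constants $c,C$ do not depend on $n$ or $p$. We write $\varphi$ for the standard normal density, $z$ for its upper $\beta$-quantile, and $\He_m=(-1)^m\varphi^{(m)}/\varphi$ for the Hermite polynomials. The sub-exponential and sub-Gaussian norms are $\norm{\cdot}_{\psi_1}$ and $\norm{\cdot}_{\psi_2}$.

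\subsection{Outline of the paper}

Section \ref{sec:models} contains the model and the results. Section \ref{sec:examples} gives examples, and Section \ref{sec:discussion} discusses limitations. The proofs are in the Appendix.

\section{Mathematical models}\label{sec:models}

\subsection{Blocks that differ in higher-order moments}

The individuals form two groups $J^*=(J_1^*,J_2^*)$ of size $N$. The covariates form groups $I_1^*,\dots,I_B^*$ with $|I_b^*|/p\to\pi_b>0$. The entries are independent, and $X_{ij}\sim P_{ab}$ for $i\in J_a^*$, $j\in I_b^*$. The laws are fixed and satisfy the following conditions.

\begin{itemize}
\item[(A1)] Each $P_{ab}$ is centered, and $\E e^{c\norm X^2}<\infty$ for some $c>0$.
\item[(A2)] For independent $X,X'\sim P_{ab}$ and all $u\neq0$,
\[
\chi(u):=\E\Big|\E\big[e^{\mathrm iu\norm{X-X'}^2}\,\big|\,X+X'\big]\Big|\le C|u|^{-c}.
\]
\item[(A3)] For an integer $r\ge2$, all the $P_{ab}$ have the same moment tensors up to order $2r-2$, and
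\[
\Delta=\sum_b\pi_b\Delta_b\ne0,\qquad \Delta_b=\E_{P_{1b}}\norm X^{2r}-\E_{P_{2b}}\norm X^{2r}.
\]
If $r=2$, no two of the $\Delta_b$ have opposite signs.
\item[(A4)] $\beta\ne1/2$ and $\He_{r-2}(z)\ne0$.
\end{itemize}

These conditions are assumed throughout. Condition (A2) is a mild smoothness requirement, verified in Section \ref{sec:examples}. Condition (A4) excludes finitely many $\beta$, and $\beta$ need not be related to the $\pi_b$. We put $\tau=\E\norm X^2$. When $r\ge3$, the variance $v=\operatorname{Var}\norm X^2$ is also common to all blocks.

A row partition misclassifies $2\err(J)$ individuals, where
\[
\err(J)=\min\{|J_1\cap J_1^*|,\ |J_1\cap J_2^*|\}.
\]

\subsection{Kernel biclustering}

\subsubsection{Mathematical definition}

The normalized squared distance between two individuals on $I_l$ is
\[
d_l(i,i')=\frac1{|I_l|}\sum_{j\in I_l}\norm{X_{ij}-X_{i'j}}^2 .
\]
The kernel is $f(d_l)$, where $f:[0,\infty)\to\mathbb R$ is convex, nonincreasing, twice continuously differentiable near $2\tau$, and satisfies $f'(2\tau)<0$. This includes the Gaussian, Laplace and rational quadratic kernels, the energy distance $f(d)=-\sqrt d$, and $k$-means $f(d)=-d$.

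The empirical risk of \cite{akkb} is the within-cluster variance in feature space. For our partitions it equals $\frac{N-1}{n}\{2f(0)-M(J,I)\}$, where
\begin{equation}\label{eq:M}
M(J,I)=\sum_{l=1}^2\ \avg_{i\ne i'\in J_l}f\big(d_l(i,i')\big).
\end{equation}
The \emph{kernel biclustering estimator} $(\hat J,\hat I)$ is any minimizer of the risk, that is, any maximizer of $M$. The prescribed sizes are our addition. They exclude degenerate solutions, such as a cluster with a single covariate.

For $r\ge3$ define
\begin{equation}\label{eq:pstar}
p^*=\frac{8\,(r!)^2\,v^r}{\Delta^2}\cdot
\frac{\beta\bb\,(\beta^2+\bb^2)^{r-1}}{\{\beta^r-(-\bb)^r\}^2\,\He_{r-2}(z)^2\,\varphi(z)^2}\cdot N^{r-1}\log N .
\end{equation}

\subsubsection{Optimization algorithm}

The natural way to optimize \eqref{eq:M} is to update one partition while the other is held fixed. This fails even if both updates are solved exactly.

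\begin{theorem}\label{thm:frozen}
Let $r\ge3$ and $p/n^2\to\infty$. With high probability, for every row partition $J$ and every maximizer $I$ of $M(J,\cdot)$, the unique maximizer of $M(\cdot,I)$ is $J$.
\end{theorem}

Lederman et al.\ \cite{lederman} found a related failure of Lloyd's algorithm in high dimension, which Hartigan's updates avoid. Here no update of the rows alone can improve the criterion, because the selected covariates have been fitted to the current rows.

The remedy is to select the covariates again whenever an exchange is evaluated. Let $\bar d_l$ be the average of $d_l(i,i')$ over $i\ne i'\in J_l$, and let
\[
\Psi(J)=\min_I(\bar d_1+\bar d_2).
\]
This minimum is found by sorting $p$ numbers; see \eqref{eq:gap}. The procedure is as follows.

\begin{enumerate}
\item Take any $J^0$, and any $i_1\in J_1^0$, $i_2\in J_2^0$, chosen independently of the data.
\item List the $i\in J_1^0$ in increasing order of the value of $\Psi$ after exchanging $i$ with $i_2$. List the $i\in J_2^0$ in the same way, exchanging $i$ with $i_1$.
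\item For $k=0,\dots,N$, form a candidate by exchanging the first $k$ members of the two lists. Return the candidate with the smallest $\Psi$.
\end{enumerate}

\begin{theorem}\label{thm:algo}
Let $r\ge3$ and $p\ge(1+\epsilon)p^*$ for a fixed $\epsilon>0$. The procedure uses $O(n)$ evaluations of $\Psi$ and returns the true groups of individuals with high probability.
\end{theorem}

The procedure uses neither $r$ nor the block laws.

\subsubsection{Statistical theory}

\begin{theorem}\label{thm:rate}
For every $r\ge2$, with high probability $\err(\hat J)/n\le Cn^{r-1}/p$. If $r=2$ and $p/n^{3/2}\to\infty$, then $\err(\hat J)=0$ with high probability.
\end{theorem}

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $r\ge3$ and $p\ge n^2$, and fix $\epsilon>0$.
\begin{enumerate}
\item If $p\ge(1+\epsilon)p^*$, then with high probability every maximizer of $M$ has $\err(\hat J)=0$.
\item If $p\le(1-\epsilon)p^*$, then with high probability no maximizer of $M$ has $\err(\hat J)=0$.
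\item In all cases $|\hat I_1\cap I_b^*|/|I_b^*|\to\beta$ in probability, for every $b$.
\end{enumerate}
\end{theorem}

By part 3, the estimated covariate clusters overlap the true ones as a random partition would, even when every individual is classified correctly.

The good events in the proofs do not involve $f$. The results therefore hold simultaneously for all Gaussian kernels with bandwidth in a compact subset of $(0,\infty)$. This covers the median heuristic and any other data-driven choice within such a set.

The last statement shows that the selection of covariates is indispensable.

\begin{proposition}\label{prop:blind}
Let $r\ge3$ and $\mathbb H=\mathbb R$. Suppose that each $P_{ab}$ is a compactly supported law convolved with $N(0,\sigma^2)$, $\sigma>0$, and let $J^*$ be uniformly distributed. Fix a partition of the covariates into parts of size at least $cp$, for instance the trivial or the true one. Any classification of the individuals into two groups that is computed from their pairwise distances on these parts misclassifies a fraction $1/2-o_P(1)$.
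\end{proposition}

\section{Examples}\label{sec:examples}

\paragraph{Condition (A2).} Let $X$ be real, with a density $q$ of bounded variation. By van der Corput's lemma,
\[
\chi(u)=\int\Big|\int e^{\mathrm iu(2x-y)^2}q(x)q(y-x)\,dx\Big|\,dy\le C|u|^{-1/2}\,\mathrm{TV}(q).
\]
This covers the uniform, Gaussian and truncated Gaussian laws used in \cite{akkb}. Conditioning on $X^\circ$ gives the same bound for $X=X^\circ+\xi e$, where $X^\circ\in\mathbb H$ is arbitrary, $e$ is a unit vector, and $\xi$ is independent with such a density. Functional data thus need smooth noise in one direction only.

\paragraph{One planted block.} Let $P_{11}=P$ and let all other blocks have law $Q$. Suppose that $P\ne Q$ are symmetric laws on $\mathbb R$ with the same variance, satisfying (A1) and (A2). They are determined by their moments, so (A3) holds for some $r$. Hence, for all but finitely many $\beta$, kernel biclustering separates \emph{any} two such laws with polynomially many covariates. A uniform block in a Gaussian background has $r=2$, and $p/n\to\infty$ suffices for consistency.

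\paragraph{Any order.} For $r\ge3$, let $P$ and $Q$ be the Gauss--Hermite quadrature laws with $r$ and $r+1$ nodes, each convolved with $N(0,\sigma^2)$. Their moments agree up to order $2r-1$, and $\Delta=-\pi_1r!$. Both Theorem \ref{thm:sharp} and Proposition \ref{prop:blind} apply.

\section{Discussion and future work}\label{sec:discussion}

The criterion of \cite{akkb} is sensitive to higher-order moments, as its authors hoped. When covariates greatly outnumber individuals, this is due to covariate selection, and the criterion of \cite{fraiman} has the same property. The selected covariates should then not be interpreted as markers of the groups.

The value $p^*$ is the threshold of this estimator, not an information-theoretic limit. An analyst who knows $r$ can average $\norm{X_{ij}}^{2r}$ along each row and needs far fewer covariates. Our results assume independent entries and two clusters of prescribed sizes. For $r=2$ we have not found the sharp threshold. At $\beta=1/2$ the leading term of our expansion vanishes, and a different exponent may appear. The covariate update implemented in \cite{akkb} uses a transposed criterion, whereas Theorem \ref{thm:frozen} concerns minimization of the risk itself. Finally, the simulations in \cite{akkb} have $n=p$ and lie outside our regime.

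\appendix
\section{Mathematical proofs}

Throughout, $o(1)$ terms are uniform in the partitions and in the parameters $\theta,t$ introduced below. We omit $j$ when discussing a single covariate.

\subsection{Preliminary results}

\paragraph{A linear criterion.} Put $Y_{ij}=\norm{X_{ij}}^2-\tau$ and
\begin{align}
T_{lj}(J)&=\frac{\sqrt N}2\Big(\avg_{i\ne i'\in J_l}\norm{X_{ij}-X_{i'j}}^2-2\tau\Big)\notag\\
&=\frac1{\sqrt N}\sum_{i\in J_l}Y_{ij}-\frac1{\sqrt N(N-1)}\sum_{i\ne i'\in J_l}\langle X_{ij},X_{i'j}\rangle.\label{eq:T}
\end{align}
The variables $T_1,T_2$ are independent and centered. Also $\bar d_l=2\tau+2\bar T_l/\sqrt N$, where $\bar T_l$ is the average of $T_{lj}$ over $j\in I_l$. For $i\in J_l$, the updating formula for a sample variance gives
\begin{equation}\label{eq:update}
T_l=T_l'+N^{-1/2}\norm{X_i-m}^2,
\end{equation}
where $m$ is the mean of the other entries in $J_l$ and $T_l'$ does not involve $X_i$. For $\theta>0$ and real $t$, define
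\begin{gather*}
L_\theta(J,I)=-\bar T_1-\theta\bar T_2,\qquad \Phi_\theta(J)=\max_IL_\theta(J,I),\qquad S_j=\frac{\theta T_{2j}}{\bb}-\frac{T_{1j}}\beta,\\
h_j(J)=(S_j-t)_++\beta t-\frac{\theta T_{2j}}{\bb},\qquad H_{\theta,t}(J)=\frac1p\sum_jh_j(J).
\end{gather*}
Direct subtraction shows that
\begin{equation}\label{eq:gap}
H_{\theta,t}(J)-L_\theta(J,I)=\frac1p\sum_{j\in I_1\triangle\{j:\,S_j>t\}}|S_j-t|.
\end{equation}
Thus the best $I_1$ contains the $\beta p$ largest $S_j$, and $\Phi_\theta=\min_tH_{\theta,t}$. The minimum is attained at their empirical upper $\beta$-quantile $\hat t$. This is the variational formula for a tail mean \cite{ru}. Note that $\Psi=4\tau-2\Phi_1/\sqrt N$.

\paragraph{Concentration.} We use Bernstein's inequality in the following form. If $Z_1,\dots,Z_d$ are independent, $\norm{Z_j}_{\psi_1}\le b$ and $\norm{Z_j}_{L^2}\le\eta b$, then with probability at least $1-2e^{-x}$,
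\begin{equation}\label{eq:bern}
\Big|\sum_j(Z_j-\E Z_j)\Big|\le Cb\big(\sqrt{\eta dx}+x\big).
\end{equation}
The factor $\eta$ comes from the Cauchy--Schwarz bound $\E Z^2e^{|\lambda Z|}\le C\eta b^2$ for $|\lambda|\le c/b$. One may always take $\eta=C$.

By (A1) and \cite[Theorem 6.21]{lt}, $\norm{\sum_ia_iX_i}$ has $\psi_2$ norm at most $C(\sum a_i^2)^{1/2}$. The double sum in \eqref{eq:T} equals $\norm{\sum X_i}^2-\sum Y_i-N\tau$. Hence $\norm{T_l}_{\psi_1}\le C$, and the second term of \eqref{eq:T} has $\psi_1$ norm $O(N^{-1/2})$. In particular $T_l$ satisfies the central limit theorem, uniformly in $J$.

If $\dist(J,J')=k$, put $D=N^{-1/2}(\sum_{J_1\setminus J_1'}Y_i-\sum_{J_1'\setminus J_1}Y_i)$. Factoring the difference of the squared norms gives
\begin{equation}\label{eq:incr}
T(J')-T(J)=(-D,D)+R,\qquad\norm D_{\psi_1}\le C\sqrt{k/N},\qquad\norm R_{\psi_1}\le C\sqrt k/N.
\end{equation}

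There are at most $2^n$ row partitions. So, with high probability, $\max_{ij}\norm{X_{ij}}^2\le n$ and $p^{-1}\sum_j|T_{lj}(J)|\le C$ for all $J$. We work on this event. It implies $\bar d_l=2\tau+O(N^{-1/2})$ for all $(J,I)$. It suffices to consider
\[
|\theta-1|\le N^{-1/3},\qquad |t|\le C_0,
\]
where $C_0$ is so large that always $|\hat t|\le C_0-1$. We cover this set by a grid of polynomial size, so fine that rounding to it changes each $S_j-t$ and each $h_j$ by at most $p^{-2}$. Union bounds over $(\theta,t)$ are taken on this grid.

\begin{lemma}\label{lem:density}
For large $N$, $T_l$ has a density which is bounded, together with its first $r$ derivatives. The bounds are uniform over all assignments of the laws $P_{1b},P_{2b}$ to its $N$ entries.
\end{lemma}

\begin{proof}
Every characteristic function satisfies $1-|\phi(2u)|^2\le4(1-|\phi(u)|^2)$. Applied conditionally, this gives $1-\chi(2^mu)\le2\cdot4^m(1-\chi(u))$. By (A2), it follows that $1-\chi(u)\ge c\min(u^2,1)$, and then $\chi(u)\le(1+u^2)^{-c}$ for all $u$.

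Form at least $(N-2)/2$ disjoint pairs of entries with the same law. Given the pair sums and the unpaired entries, $T_l$ is a constant plus $\frac{\sqrt N}{2(N-1)}\sum_{\rm pairs}\norm{X-X'}^2$, and these terms are conditionally independent. Thus $|\E e^{\mathrm iuT_l}|\le(1+u^2/(4N))^{-cN}$. Fourier inversion finishes the proof.
\end{proof}

In particular $S$ has a bounded density, and $\norm X^2$ has positive variance under each $P_{ab}$. The next lemma identifies the signal, using Lindeberg's replacement method. Let $\kappa(J)=|J_1\cap J_1^*|$.

\begin{lemma}\label{lem:drift}
For $j\in I_b^*$, the mean $\E h_j(J)$ depends on $J$ only through $\kappa(J)$. Increasing $\kappa$ by one changes it by
\[
N^{-r/2}\Big[\frac{\Delta_b}{r!}\big\{(-\beta)^{-r}-\bb^{-r}\big\}\,s^{1-r}\He_{r-2}(t/s)\varphi(t/s)+o(1)\Big].
\]
Here $s^2=v_1/\beta^2+v_2/\bb^2$, and $v_l$ is the average of $\operatorname{Var}Y_{ij}$ over $i\in J_l$.
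\end{lemma}

\begin{proof}
The first claim follows from symmetry. To increase $\kappa$, change one entry in $J_1$ from $P_{2b}$ to $P_{1b}$, and then one entry in $J_2$ from $P_{1b}$ to $P_{2b}$. Only $\E(S-t)_+$ is affected.

For the first change put $g(y)=\E(\theta T_2/\bb-y/\beta-t)_+$. Its derivatives of orders $1$ to $r+1$ are bounded by Lemma \ref{lem:density}. Expand $g(T_1)$ around $T_1'$ using \eqref{eq:update}. The terms of order less than $r$ are polynomials of degree at most $2r-2$ in $X_i$, so their means do not change. For fixed $m$, the mean of $\norm{X_i-m}^{2r}$ changes by $\Delta_b+O(\norm m)$, and $\E\norm m=O(N^{-1/2})$. The total change is therefore
\[
N^{-r/2}\frac{\Delta_b}{r!}\,\E g^{(r)}(T_1')+O(N^{-(r+1)/2}).
\]
Now $\E g^{(r)}(T_1')=(-\beta)^{-r}F^{(r)}(0)$, where $F(y)=\E(\theta T_2/\bb-T_1'/\beta+y-t)_+$. Along any subsequence on which $s$ and $t$ converge, $F$ converges pointwise to $\E(sG+y-t)_+$, with $G$ standard normal. Since its derivatives up to order $r+1$ are bounded, $F^{(r)}(0)$ converges too. The limit is $s^{1-r}\He_{r-2}(t/s)\varphi(t/s)$.

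The second change is the same, with $-\Delta_b$ in place of $\Delta_b$ and $\theta/\bb$ in place of $-1/\beta$.
\end{proof}

For $r\ge3$ we have $s^2=v(\beta^{-2}+\bb^{-2})$ for all $J$ and $b$. In that case put $t_0=sz$ and
\[
\mu_n=\frac{\Delta}{r!}\big\{(-\beta)^{-r}-\bb^{-r}\big\}s^{1-r}\He_{r-2}(z)\varphi(z)\,N^{-r/2},\qquad
\varepsilon_n=\sqrt{\frac{2v\log N}{\beta\bb Np}}.
\]
Substitution in \eqref{eq:pstar} gives
\begin{equation}\label{eq:ratio}
\big(\mu_n/(2\varepsilon_n)\big)^2=p/p^*.
\end{equation}
We name the two true groups so that $\mu_n>0$. For $r=2$ we name them so that $\Delta(\beta^{-2}-\bb^{-2})>0$.

\begin{lemma}\label{lem:profile}
Let $J^0$ be a deterministic row partition. The following hold with high probability.
\begin{enumerate}
\item[(a)] For all $J,J'$ at distance $k$, the difference $H_{\theta,t}(J')-H_{\theta,t}(J)$ is within $C\sqrt{k/p}$ of its mean. If $J=J^0$ and $p\ge n\log n$, it is also within $Ck\sqrt{\log n/(np)}$ of its mean.
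\item[(b)] If $r\ge3$, the empirical distribution function of $(S_j)_{j\in I_b^*}$ is within $o(1)$ of that of $N(0,s^2)$, for every $b$. In particular $\hat t=t_0+o(1)$.
\item[(c)] If $r\ge3$ and $p\ge n^2$, there are variables $A_1,\dots,A_n$ such that, for all $J$ at distance $k$ from $J^0$,
\[
\Phi_\theta(J)-\Phi_\theta(J^0)=\{\kappa(J)-\kappa(J^0)\}\mu_n+\sum_{i\in J_1^0\setminus J_1}A_i-\sum_{i\in J_1\setminus J_1^0}A_i+k\,o(\mu_n+\varepsilon_n).
\]
Moreover $\max_{i\in J_l^0}(\pm A_i)=(1+o(1))\varepsilon_n$, for both signs and $l=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variable $h_j$ is a Lipschitz function of $(T_{1j},T_{2j})$. Apply \eqref{eq:bern} with $b=C\sqrt{k/N}$, as \eqref{eq:incr} allows. Take $x=Cn$ for a union over all pairs, and $x=Ck\log n$ for a union over the partitions at distance $k$ from $J^0$.

(b) Use the central limit theorem, Hoeffding's inequality and a union bound, recalling that $p/n\to\infty$.

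(c) Let $S_j^0$ be the score at $J^0$ with $\theta=1$, and put
\[
\omega_j=\frac{\one\{S_j^0>t_0\}}\beta-\frac{\one\{S_j^0\le t_0\}}{\bb},\qquad
A_i=\frac1{p\sqrt N}\sum_j(\omega_jY_{ij}-\E\omega_jY_{ij}).
\]
By (b), there is a deterministic $\delta_n\to0$ such that all the minimizers $\hat t$ lie within $\delta_n$ of $t_0$. Take $t$ in this range. With $D_j$ as in \eqref{eq:incr} for the pair $(J^0,J)$, let
\[
Z_j=h_j(J)-h_j(J^0)-\omega_jD_j,\qquad \norm{Z_j}_{\psi_1}\le C\sqrt{k/N}.
\]
The centered average of $\omega_jD_j$ is exactly the combination of the $A_i$ in the statement. We show that the centered average of $Z_j$ is $o(k\varepsilon_n)$.

Suppose first that $k\le N/\sqrt{\log N}$. The quantities $S_j^0-t_0$, $S_j(J^0)-t$ and $S_j(J)-t$ differ by $o_P(1)$, and the first has a bounded density. They therefore have the same sign with probability $1-o(1)$. On that event $h_j$ is linear between the two partitions, and $|Z_j|\le C(|\theta-1||D_j|+|R_j|)$. H\"older's inequality on the complement gives $\norm{Z_j}_{L^2}=o(\sqrt{k/N})$. Now \eqref{eq:bern} with $\eta=o(1)$ and $x=Ck\log n$ gives the required bound.

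If $k>N/\sqrt{\log N}$, take $x=Cn$ instead. The bound is $C\sqrt{k/p}=o(k\varepsilon_n)$.

Together with Lemma \ref{lem:drift}, this proves the expansion for $H_{\theta,t}(J)-H_{\theta,t}(J^0)$. Its main terms do not depend on $t$, so it passes to the minima over $t$.

It remains to treat the maxima. Setting one or two entries of column $j$ to zero changes $\omega_j$ with probability $o(1)$, and makes it independent of those entries. Hence the variables $\omega_jY_{ij}$ have variances $v/(\beta\bb)+o(1)$ and covariances $o(1)$. We use the Gaussian approximation of \cite[Proposition 2.1]{cck}. For $p$ independent centered vectors in $\mathbb R^N$, whose coordinates have bounded $\psi_1$ norms and variances bounded below, it places the largest coordinate of the normalized sum within Kolmogorov distance $C\{\log^7(Np)/p\}^{1/6}$ of its Gaussian analogue. By Slepian's inequality and a union bound, the maximum of $N$ standard Gaussians with correlations $o(1)$ is $(1+o_P(1))\sqrt{2\log N}$. This proves the claim.
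\end{proof}

We now return to the kernel. The approximation must hold for all covariate partitions at once, so we allow an error that is a small fraction of the loss in the linear criterion. Put
\[
\rho_n=\frac{\sqrt n}{p}+\frac{n^{3/2}\log^2n}{p^2}.
\]

\begin{lemma}\label{lem:kernel}
With high probability the following hold for all $J,I,\theta$, with $\Lambda=\Phi_\theta(J)-L_\theta(J,I)$.
\begin{enumerate}
\item[(a)] Let $\tilde I_1=\{j:S_j>t\}$, evaluated at the grid point nearest to $(\theta,\hat t)$. Then $|I_1\triangle\tilde I_1|\le C(p\sqrt\Lambda+n)$.
\item[(b)] $\displaystyle 0\le M(J,I)-\sum_lf(\bar d_l)\le N^{-1/2}\big\{o(1)\Lambda+C\rho_n+C\err(J)N^{1/2-r}\big\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the bounded density, Chernoff's inequality and a union bound, every subinterval of $[-C_0,C_0]$ of length $y$ contains at most $C(py+n)$ of the $S_j$, for all $J$ and $\theta$. Let $d=|I_1\triangle\{j:S_j>\hat t\}|$. If $d$ exceeds a large multiple of $n$, at least half of these $d$ scores are at distance at least $cd/p$ from $\hat t$. Then \eqref{eq:gap} gives $\Lambda\ge c(d/p)^2$. Rounding to the grid moves at most $Cn$ further covariates.

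(b) The lower bound is Jensen's inequality. Since $f$ is nonincreasing and smooth near $2\tau$,
\[
f(x)\le f(\bar d_l)+f'(\bar d_l)(x-\bar d_l)+C(x-\bar d_l)^2\qquad\text{for all }x\ge0.
\]
Let $V_j$ be the array $(\norm{X_{ij}-X_{i'j}}^2)_{i\ne i'\in J_l}$ minus the average of its entries, and let $|\cdot|$ be the root mean square norm on such arrays. Then $\E V_j=0$, and it suffices to bound $|p^{-1}\sum_{j\in I_l}V_j|^2$. We treat $l=1$. For $l=2$ use the complementary sets.

\emph{Step 1: a deviation bound.} Let $\zeta_j\in[-1,1]$ be a function of column $j$. For a fixed set of $d$ covariates and $x\ge Cn$, with probability at least $1-e^{-x/2}$,
\begin{equation}\label{eq:vec}
\Big|\sum_j(\zeta_jV_j-\E\zeta_jV_j)\Big|\le CN^{-1/2}(\sqrt{dx}+x).
\end{equation}
Indeed, $V_j$ is obtained by centering the array $Y_{ij}+Y_{i'j}-2\langle X_{ij},X_{i'j}\rangle$, and centering is a contraction. An array $(y_i+y_{i'})$ has norm at most $2N^{-1/2}\norm y_2$. A symmetric matrix $Q$ with zero diagonal has norm at most $(N-1)^{-1/2}\norm Q_{\rm op}$. For a unit vector $a\in\mathbb R^N$, both $\sum_ia_iY_{ij}$ and $\norm{\sum_ia_iX_{ij}}^2-\sum_ia_i^2\norm{X_{ij}}^2$ have bounded $\psi_1$ norm. So \eqref{eq:vec} follows from \eqref{eq:bern} on a $1/4$-net of the sphere, of size at most $9^N$.

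Apply \eqref{eq:vec} with $\zeta_j=\one\{S_j>t\}$ and $x=Cn$, for all $J$ and all grid points. The deviation is at most $C\sqrt p$. Apply it also with constant signs $\zeta_j$ and $x=C(n+d\log p)$, for all $J$ and all signed sets of size $d$. With $d=|I_1\triangle\tilde I_1|$, we obtain
\begin{equation}\label{eq:split}
\Big|\frac1p\sum_{j\in I_1}V_j\Big|\le\sup_{j,\theta,t}\big|\E V_j\one\{S_j>t\}\big|+\frac C{\sqrt p}+\frac{C(n+d\log p)}{p\sqrt N}.
\end{equation}

\emph{Step 2: the selection bias.} The entries of $\E V\one\{S>t\}$ depend only on the true groups of the two rows. Take distinct $i,i',i''\in J_1$. The entries at $(i,i'')$ and $(i',i'')$ differ by
\[
\E\big[(\norm{X_i-X_{i''}}^2-\norm{X_{i'}-X_{i''}}^2)\,g(T_1)\big],\qquad g(y)=\mathbb P(S>t\mid T_1=y).
\]
The derivatives of $g$ up to order $r-1$ are bounded by Lemma \ref{lem:density}. Let $m$ be the mean of the entries in $J_1\setminus\{i,i'\}$. Then $T_1=T''+\frac{\sqrt N}{N-1}U$, where $T''$ involves neither $X_i$ nor $X_{i'}$, and
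\[
U=\norm{X_i-m}^2+\norm{X_{i'}-m}^2-N^{-1}\norm{X_i+X_{i'}-2m}^2.
\]
Expand $g$ around $T''$ to order $r-2$. Each resulting term is an antisymmetric polynomial in $(X_i,X_{i'})$ of degree at most $2r-2$. By (A3), its conditional mean is the same as for identically distributed entries, and hence is zero. The remainder has mean $O(N^{-(r-1)/2})$.

Thus all entries of $\E V\one\{S>t\}$ agree up to $O(N^{-(r-1)/2})$. All but a fraction $C\err(J)/N$ of them are equal, and their average is zero. Therefore
\[
\big|\E V\one\{S>t\}\big|^2\le C\err(J)N^{-r}.
\]
Square \eqref{eq:split}, use (a), and multiply by $\sqrt N$. This gives (b), with $CN^{-1/2}\log^2n$ as the coefficient of $\Lambda$.
\end{proof}

We record the consequence that links the two criteria. Given $(J,I)$, take $\theta=f'(\bar d_2)/f'(\bar d_1)=1+O(N^{-1/2})$. For any $J'$, let $I'$ maximize $L_\theta(J',\cdot)$. Bound $M(J',I')$ below using the tangents of $f$ at $\bar d_1$ and $\bar d_2$, and bound $M(J,I)$ above by Lemma \ref{lem:kernel}(b). This yields
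\begin{equation}\label{eq:key}
\frac{\sqrt N\{M(J',I')-M(J,I)\}}{2|f'(\bar d_1)|}\ge\Phi_\theta(J')-\Phi_\theta(J)+\frac\Lambda2-C\rho_n-C\err(J)N^{1/2-r}.
\end{equation}
If $r\ge3$ and $p\ge n^2$, then $\rho_n=o(\varepsilon_n)$ and $\rho_n=O(N^{-3/2})$. In that case, taking $J'=J$ shows that
\begin{equation}\label{eq:close}
\Lambda\le CN^{-3/2}\quad\text{and}\quad|I_1\triangle\tilde I_1|\le CpN^{-3/4}\qquad\text{whenever $I$ maximizes }M(J,\cdot).
\end{equation}

\subsection{Computational theory}

\begin{proof}[Proof of Theorem \ref{thm:frozen}]
Let $I$ maximize $M(J,\cdot)$, take $\theta$ as in \eqref{eq:key}, and let $\dist(J,J')=k\ge1$. We claim that
\begin{equation}\label{eq:stick}
ck/N\le\bar T_l(J',I)-\bar T_l(J,I)\le Ck/N,\qquad l=1,2.
\end{equation}

By \eqref{eq:bern}, \eqref{eq:incr} and a union bound, the sum of $|T_{lj}(J')-T_{lj}(J)|$ over any $d$ covariates is at most $C\sqrt{k/N}(n+d\log p)$. By \eqref{eq:close}, replacing $I_1$ by $\tilde I_1$ and $I_2$ by its complement therefore costs $o(k/N)$. Another union bound replaces the resulting sums by their means at the grid point, at a cost $C\sqrt{k/p}=o(k/N)$.

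It remains to compute these means, with $S=S(J)$ and $t=t_0+o(1)$. A first-order expansion in \eqref{eq:update}, as in Lemma \ref{lem:drift}, gives
\[
\E Y_i\one\{S>t\}=\frac{v\varphi(z)+o(1)}{s\sqrt N}\times
\begin{cases}-1/\beta,&i\in J_1,\\ 1/\bb,&i\in J_2.\end{cases}
\]
Hence
\[
\E[-D\one\{S>t\}]=\E[D\one\{S\le t\}]=\frac kN\Big\{\frac{v\varphi(z)}{s\beta\bb}+o(1)\Big\}.
\]
Each coordinate of $R$ in \eqref{eq:incr} is a sum of $2k$ terms $\langle X_i,\sum_{i'\ne i}c_{i'}X_{i'}\rangle$, with $|c_{i'}|\le CN^{-3/2}$. Such a term has $L^2$ norm $O(1/N)$. Setting $X_i=0$ inside the indicator changes the indicator with probability $o(1)$, and makes the mean of the product zero. So $R$ contributes $o(k/N)$, which proves \eqref{eq:stick}.

By \eqref{eq:stick}, passing from $(J,I)$ to $(J',I)$ lowers $\sum_lf(\bar d_l)$ by at least $ckN^{-3/2}$. Lemmas \ref{lem:drift} and \ref{lem:profile}(a) give $\Phi_\theta(J')-\Phi_\theta(J)=o(k/N)$. With \eqref{eq:close} and \eqref{eq:stick}, this shows $\Phi_\theta(J')-L_\theta(J',I)=O(k/N)$. The error in Lemma \ref{lem:kernel}(b) at $(J',I)$ is thus $o(kN^{-3/2})$, and $M(J',I)<M(J,I)$.
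\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algo}]
By \eqref{eq:ratio}, $\mu_n\ge2\sqrt{1+\epsilon}\,\varepsilon_n$. By Lemma \ref{lem:profile}(c), exchanging $i\in J_1^0$ with $i'\in J_2^0$ changes $\Phi_1$ by
\[
\mu_n\big(\one\{i'\in J_1^*\}-\one\{i\in J_1^*\}\big)+A_i-A_{i'}+o(\mu_n),
\]
and $\max_i|A_i|\le(1+o(1))\varepsilon_n$. In each list, the rows that are misplaced relative to $J^*$ therefore come first. The two lists contain equally many such rows, so $J^*$ is a candidate.

Now apply Lemma \ref{lem:profile}(c) with base point $J^*$. For all $J$ and $\theta$,
\begin{equation}\label{eq:margin}
\Phi_\theta(J^*)-\Phi_\theta(J)\ge\dist(J,J^*)\{\mu_n-2\varepsilon_n-o(\mu_n)\}\ge c\,\mu_n\dist(J,J^*).
\end{equation}
Thus $J^*$ is the unique minimizer of $\Psi$, and it is returned.
\end{proof}

\subsection{Statistical theory}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $k=\dist(\hat J,J^*)$, and apply \eqref{eq:key} at $(\hat J,\hat I)$ with $J'=J^*$. Its left side is at most zero. If $t$ minimizes $H_{\theta,\cdot}(J^*)$, then
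\[
\Phi_\theta(J^*)-\Phi_\theta(\hat J)\ge H_{\theta,t}(J^*)-H_{\theta,t}(\hat J).
\]
Each increment in Lemma \ref{lem:drift}, averaged over the covariates, is at least $cN^{-r/2}$. For $r\ge3$ this holds because $t=t_0+o(1)$. For $r=2$ it holds for all $|t|\le C_0$, because $\He_0=1$ and the $\Delta_b$ have a common sign. Lemma \ref{lem:profile}(a) now gives
\[
ckN^{-r/2}\le C\sqrt{k/p}+C\rho_n+CkN^{1/2-r}.
\]
The last term is absorbed by the left side. Hence $k\le CN^r/p+C\rho_nN^{r/2}\le CN^r/p$.

If $r=2$ and $p/n^{3/2}\to\infty$, the second bound in Lemma \ref{lem:profile}(a) replaces $\sqrt{k/p}$ by $o(k/N)$. Also $\rho_n=o(1/N)$. The inequality then forces $k=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
1. Suppose that a maximizer has $k=\dist(\hat J,J^*)\ge1$, and take $J'=J^*$ in \eqref{eq:key}. By \eqref{eq:margin}, the right side is at least $ck\mu_n-o(\varepsilon_n)-k\,o(\mu_n)>0$. This contradicts maximality.

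2. By \eqref{eq:ratio}, $\mu_n\le2\sqrt{1-\epsilon}\,\varepsilon_n$. Let $J^0$ be either of the two row partitions with $\err(J^0)=0$. Form $J'$ by exchanging the row of $J_1^0$ with the largest $A_i$ and the row of $J_2^0$ with the smallest. Lemma \ref{lem:profile}(c) gives, for all $\theta$,
\[
\Phi_\theta(J')-\Phi_\theta(J^0)\ge2\varepsilon_n-\mu_n-o(\varepsilon_n)\ge c\,\varepsilon_n.
\]
Since $\rho_n=o(\varepsilon_n)$, inequality \eqref{eq:key} shows that $(J^0,I)$ can be strictly improved, whatever $I$ is.

3. Combine \eqref{eq:close} with Lemma \ref{lem:profile}(b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:blind}]
Scale so that $\sigma=1$. Each entry is a bounded centered signal plus standard Gaussian noise, and the signal laws share four moments. The distances on a part are functions of its Gram matrix. We bound the effect on this matrix of changing the law of one entry $(i,j)$.

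Let the part containing $j$ have $p'$ covariates, and put $q=p'-n$. Condition on the signals in its other columns, and rotate those columns so that their signals occupy only $n$ columns. This preserves the Gram matrix and the law of the noise. The Gram matrix is then the sum of a term unaffected by the change and an independent matrix $WW^\top$, where
\[
W=au^\top+G\in\mathbb R^{n\times q}.
\]
Here $a$ is the signal in column $j$, $G$ has standard Gaussian entries, and by a further rotation $u$ may be taken uniform on the unit sphere.

We use the usual second moment computation for spiked matrices \cite{pwbm}. The likelihood ratios with respect to $G$ for two fixed signals $a,a'$ have inner product $\E e^{\xi\langle a,a'\rangle}$, where $\xi$ has density proportional to $(1-\xi^2)^{(q-3)/2}$ on $[-1,1]$. Let $\delta_m$ be the difference between the $m$-th moments of the two signal laws at $(i,j)$, and let $a'$ now be an independent copy of $a$. The squared $L^2$ distance between the two likelihood ratios of $W$ is
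\[
\E_\xi\Big[\sum_{m\ge5}\frac{\xi^m\delta_m^2}{m!}\prod_{i'\ne i}\E e^{\xi a_{i'}a'_{i'}}\Big]\le C\,\E|\xi|^5e^{Cn\xi^2}\le Cp^{-5/2},
\]
by Hoeffding's lemma and $n=o(p)$. Changing one entry thus costs $O(p^{-5/4})$ in total variation. Changing the group of a whole row costs $O(p^{-1/4})$.

Let $y\in\{\pm1\}^n$ be the true labels and $\hat y$ the estimated ones, and fix $i\ne i'$. Exchange the label of $i$ with that of a uniformly chosen row of the other group. This preserves the law of $y$, reverses $y_iy_{i'}$ except with probability $O(1/n)$, and changes the conditional law of $\hat y$ by $O(p^{-1/4})$. Hence $\E\hat y_i\hat y_{i'}y_iy_{i'}=O(n^{-1}+p^{-1/4})$. It follows that $\E(n^{-1}\sum_i\hat y_iy_i)^2\to0$, which is the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bubeck} S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. arXiv:1509.03258.
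\bibitem{chakraborty} S. Chakraborty and X. Zhang. A new framework for distance and kernel-based metrics in high dimensions. \emph{Electron. J. Stat.} 15, 2021.
\bibitem{cck} V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2017.
\bibitem{elkaroui} N. El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 2010.
\bibitem{even} B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
\bibitem{flynn} C. Flynn and P. Perry. Profile likelihood biclustering. \emph{Electron. J. Stat.} 14, 2020.
\bibitem{fraiman} N. Fraiman and Z. Li. Biclustering with alternating $k$-means. arXiv:2009.04550.
\bibitem{franca} G. Fran\c ca, M. Rizzo and J. Vogelstein. Kernel $k$-groups via Hartigan's method. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 43, 2021.
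\bibitem{lederman} R. R. Lederman, D. Silva-S\'anchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{akkb} M. Matabuena, J. C. Vidal, O. H. Madrid Padilla and D. Sejdinovic. Kernel biclustering algorithm in Hilbert spaces. arXiv:2208.03675.
\bibitem{pwbm} A. Perry, A. Wein, A. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem{ru} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk} 2, 2000.
\bibitem{sarkar} S. Sarkar and A. K. Ghosh. On perfect clustering of high dimension, low sample size data. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 42, 2020.
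\bibitem{vankadara} L. C. Vankadara, S. Bordt, U. von Luxburg and D. Ghoshdastidar. Recovery guarantees for kernel-based clustering under non-parametric mixture models. arXiv:2110.09476.
\bibitem{xu} M. Xu, V. Jog and P.-L. Loh. Optimal rates for community estimation in the weighted stochastic block model. arXiv:1706.01175.
\bibitem{yan} J. Yan and X. Zhang. Kernel two-sample tests in high dimension: interplay between moment discrepancy and dimension-and-sample orders. arXiv:2201.00073.
\end{thebibliography}

\end{document}
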